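# From Approximate to Exact Bisections by Random Restarts

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the Min-Bisection and Most Likely Partition problems on planted random graphs with $N$ vertices, large average degree, and any fixed signal-to-noise ratio. In this range the planted solution is not optimal. We prove that the exact optimum is, up to an arbitrarily small exponential factor, no harder to find than an approximate one.

More precisely, for every $\delta>0$ there is an $\varepsilon>0$ such that the following holds at all sufficiently large degrees. Take any algorithm that returns an $\varepsilon$-optimal partition with probability at least $e^{-\varepsilon N}$. Run it repeatedly on random perturbations of the input, and search a small Hamming ball around each answer. With high probability, at most $e^{\delta N}$ candidates obtained in this way include all optimal solutions. This reduction is unconditional.

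Suppose in addition that the Sherrington–Kirkpatrick model has no overlap gap at the relevant external field, and that the degree is at least of order $\ln^2N$. Then message passing supplies the approximation algorithm, and both problems are solved exactly in time $e^{\delta N}$ for every $\delta>0$. The algorithm does not certify its answer.

## 1 Introduction

The aim of this paper is to show how an approximate solver for the Bisection problem on random graphs can be turned into an exact one, even when the planted solution is weak or absent.

Yamamoto and Watanabe [25] analyzed a simplified belief propagation for this problem. They showed that its linear phase is a spectral method, which gives an approximate solution, and that thresholding repairs the remaining errors. One of their motivations was to find a simple way of getting from approximate solutions to exact ones.

Let $d$ be the degree and $\lambda$ the signal-to-noise ratio, both defined below. The analysis of [25], like that of Boppana [5], needs $\lambda^2$ to be at least of order $\ln N$. There the optimum is the planted solution; see [20] for the sharp condition. Coja-Oghlan [9] finds a minimum bisection in polynomial time when $\lambda^2\ge c\ln d$ for a large constant $c$. In all these results the optimum is obtained by correcting a good estimate on a small set of vertices.

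Much less is known for fixed $\lambda$. The optimal value is then governed by the Sherrington–Kirkpatrick (SK) spin glass [10, 22]. Under the "no overlap gap" hypothesis, message passing approximates the SK optimum to any fixed relative accuracy [18, 12, 21]. But a partition whose value is nearly optimal need not be close to an optimal partition, so local correction does not apply. The worst-case algorithm of Williams [24] takes time $O(1.74^N)$. We know of no earlier subexponential bound for fixed $\lambda$ and large $d$, with or without that hypothesis, even for $G(N,1/2)$.

We show that every sufficiently accurate approximation algorithm gives such a bound. The method is to perturb the graph, run the algorithm, and repeat. Nothing is assumed about how the algorithm works. Read in the other direction, the result says that exponential average-case hardness of the exact problem implies exponential average-case hardness of approximation.

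Restarting on perturbed data is an old heuristic [6]. Beier and Vöcking [3] obtain exact solutions of random instances from approximate ones, but they need inverse polynomial accuracy, fine enough to separate the best solution from the second best. Here the accuracy is a constant, and exponentially many solutions lie within it.

Our main tool is the strict convexity of relative entropy along a coordinate-by-coordinate coupling. This idea comes from Marton [17] and from Gozlan, Roberto, Samson and Tetali [14]. We combine it with a discrete analogue of the fact that noise turns a transport bound into an entropy bound [4]. The forms of these tools that we need are proved below.

### Problem and Average-Case Scenario

Let $N=2n$. A *partition* is a vector $\sigma\in\{\pm1\}^N$, and it is a *bisection* if $\sum_i\sigma_i=0$. The planted solution $e$ is a uniformly random bisection. Each pair $i<j$ is an edge independently, with probability $p$ if $e_i=e_j$ and with probability $r\le p$ otherwise. We identify a graph with its array $A=(A_{ij})_{i<j}$ of edge indicators. Put
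$$
w=\frac{p+r}{2},\qquad d=Nw(1-w),\qquad \lambda=\frac{N(p-r)}{2\sqrt d}.
$$
We assume $w\le1/2$, so $d$ is within a factor of about two of the average degree. The ratio $\lambda\ge0$ is fixed, and $\lambda=0$ gives $G(N,w)$. Algorithms know $p$ and $r$, but not $e$.

The *Min-Bisection problem* asks for a bisection that cuts the fewest edges. For $\lambda>0$, the *Most Likely Partition problem* of [25] asks for the partition, balanced or not, under which the observed graph has the largest probability. We measure the quality of a partition by
$$
H_A(\sigma)=\frac1{\sqrt d}\sum_{i<j}(A_{ij}-w)\sigma_i\sigma_j,\qquad
\operatorname{gap}_\sigma(A)=\max_{\tau\in\{\pm1\}^N}H_A(\tau)-H_A(\sigma).
$$
The maximum is of order $N$. On bisections, $H_A$ equals a constant minus $2/\sqrt d$ times the cut size. We call $\sigma$ **$\varepsilon$-optimal** if $\operatorname{gap}_\sigma(A)\le\varepsilon N$.

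## 2 Algorithms and Our Results

Figure 1 states our procedure. Its subroutine $\mathcal A$ is any randomized algorithm that maps graphs to partitions.

```
procedure restart (A; 𝒜, ρ, α, K);
begin
  L ← ∅;
  repeat K times do {
    A' ← A;
    for each pair i<j, independently with probability ρ, do
      redraw A'_ij (1 with probability w, and 0 otherwise);
    rename the vertices of A' uniformly at random;
    run 𝒜, undo the renaming, and call the answer σ;
    add to L all partitions within Hamming distance αN of σ or −σ;
  }
  output L;
end-procedure
```
Figure 1: The restart procedure

**Theorem 2.1.** *For every $\lambda\ge0$ and $\delta>0$ there are positive constants $\varepsilon,\rho,\alpha,c,d_0$ such that the following holds whenever $d\ge d_0$. Suppose that $\mathcal A$ returns an $\varepsilon$-optimal partition with probability at least $e^{-\varepsilon N}$, over the random graph and its own coins. Run* `restart` *with $K=\lceil e^{\delta N/2}\rceil$. Then $|L|\le e^{\delta N}$, and with probability at least $1-e^{-cN}$ the list $L$ contains*

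1. *every $\varepsilon$-optimal partition,*
2. *every minimum bisection, and*
3. *every most likely partition, if $\lambda>0$.*

Scanning $L$ therefore solves both problems exactly. The degree may be a large constant or may grow at any rate.

To state the second result we recall the Parisi formula. Let $\mathcal U$ be the set of nonnegative, nondecreasing, right-continuous, integrable functions on $[0,1)$. For $\gamma\in\mathcal U$, let $\Phi_\gamma$ solve
$$
\partial_t\Phi+\tfrac12\left(\partial_x^2\Phi+\gamma(t)(\partial_x\Phi)^2\right)=0,\qquad \Phi(1,x)=|x|. \tag{1}
$$
Let the $g_{ij}$ be independent standard Gaussians, and let the $h_i$ be independent copies of a bounded random variable $h$. Then [1, 8, 21]
$$
\mathrm{GS}(h):=\lim_{N\to\infty}\frac1N\,\mathrm E\max_\sigma\Big[\sum_{i<j}\frac{g_{ij}}{\sqrt N}\sigma_i\sigma_j+\sum_ih_i\sigma_i\Big]
=\min_{\gamma\in\mathcal U}\Big[\mathrm E\,\Phi_\gamma(0,h)-\frac12\int_0^1t\gamma(t)\,dt\Big]. \tag{2}
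$$
For a constant field $h$, the *no overlap gap hypothesis* $\mathrm{NOG}(h)$ says that the minimizer is strictly increasing on $[q,1)$, where $q=\inf\{t:\gamma(t)>0\}$. This is the hypothesis of [12, 21], and we use it only through their algorithms.

For $\lambda>0$ we show in Section 3.3 that
$$
F(x)=\mathrm{GS}(\lambda x)-\lambda x^2/2
$$
has a unique maximizer $\mu=\mu(\lambda)$ on $[0,1]$. We set $\mu(0)=0$.

**Theorem 2.2.** *Fix $\lambda\ge0$ and assume $\mathrm{NOG}(\lambda\mu)$; for $\lambda\le1$ this is $\mathrm{NOG}(0)$. For every $\delta>0$ there are $c>0$ and a randomized algorithm with the following property. For large $N$ and $d\ge\ln^2N$, it uses at most $e^{\delta N}$ arithmetic operations. With probability at least $1-e^{-cN}$ it finds all minimum bisections, all maximizers of $H_A$ and, if $\lambda>0$, all most likely partitions.*

Theorem 2.2 follows from Theorem 2.1 and the subroutine derived in the Appendix.

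**Remark 2.1.** For $p=r=1/2$, the function $H_A$ is the SK Hamiltonian with $\pm1$ couplings. Under $\mathrm{NOG}(0)$, its exact ground states are thus found in time $e^{\delta N}$ for every $\delta>0$.

**Remark 2.2.** The proof shows that minimum bisections are $\varepsilon$-optimal with high probability. An exact algorithm is therefore also an approximation algorithm, and the two tasks are equivalent up to factors $e^{\delta N}$.

## 3 The analysis for our algorithm

In this section we prove Theorem 2.1. The letter $C$ denotes constants that depend only on $\lambda$. "For large $d$" means that $d$ exceeds a bound depending only on $\lambda$ and on the small constants already chosen. Since $N\ge4d$, this makes $N$ large as well. We write $\operatorname{ent}$ for the binary entropy function, in natural logarithms.

Because of the random renaming we may fix $e$. The graph then has the product law $\pi$ with edge probabilities
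$$
\pi_{ij}=w+\lambda\sqrt d\,e_ie_j/N .
$$
For large $d$ these lie in $[2w/3,4w/3]\subset(0,2/3]$. Note also that $d/N\le w\le 2d/N$.

The *type* of $\sigma$ is the pair
$$
R(\sigma)=\frac1N\sum_ie_i\sigma_i,\qquad S(\sigma)=\frac1N\sum_i\sigma_i .
$$
A *class* $\Omega$ is the set of all partitions of one type. There are $(n+1)^2$ classes. The vertex permutations that preserve $e$ also preserve $\pi$, and they act transitively on each class.

The theorem follows from two lemmas.

**Lemma 3.1.** *Let $\varepsilon>0$ be small, let $\theta=\varepsilon^{2/9}$ and $\rho=2\theta-\theta^2$, and let $d$ be large. Let $\mathcal L$ be a randomized map from graphs to sets of partitions that commutes in distribution with vertex permutations. Suppose that, with probability at least $e^{-\varepsilon N}$, the set $\mathcal L(A)$ contains an $\varepsilon$-optimal member of the class $\Omega$.*

*Then, with probability at least $1-e^{-\varepsilon N}$ over $A$, every $\sigma\in\Omega$ that is $\varepsilon$-optimal for $A$ satisfies*
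$$
\Pr\{\sigma\in\mathcal L(A')\mid A\}\ge\exp(-C\varepsilon^{1/36}N),
$$
*where $A'$ is the perturbed graph of Figure 1.*

**Lemma 3.2.** *Let $0<\alpha<1$. For every sufficiently small $\varepsilon>0$, the following hold for large $d$.*

(a) *With probability at least $1-e^{-2\varepsilon N}$, every $\varepsilon$-optimal $\sigma$ satisfies*
$$
\big||R(\sigma)|-\mu\big|\le\alpha\quad\text{and}\quad|S(\sigma)|\le\alpha. \tag{3}
$$

(b) *With probability at least $1-e^{-N}$, we have $|H_A(\sigma)-H_A(\tau)|\le C\sqrt\alpha\,N$ for all $\sigma,\tau$ within Hamming distance $\alpha N$.*

**Proof of Theorem 2.1.** We choose the constants in three steps.

- Choose a small $\varepsilon_1$ for which the bound of Lemma 3.1 is at least $e^{-\delta N/4}$, and take the corresponding $\rho$.
- Choose $\alpha<1/2$ with $\operatorname{ent}(\alpha)\le\delta/4$ and with $C\sqrt\alpha\le\varepsilon_1/2$ in Lemma 3.2(b).
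- Choose $\varepsilon\le\varepsilon_1/2$ as in Lemma 3.2(a).

Then $|L|\le2Ke^{\operatorname{ent}(\alpha)N}\le e^{\delta N}$.

Let $\mathcal L(A)$ be the union of the two Hamming balls obtained by running $\mathcal A$ on $A$, with random renaming and without perturbation. Call a class *central* if its type satisfies (3). Moving from type $(R,S)$ to type $(R',S')$ takes $\frac N2\max(|R-R'|,|S-S'|)$ flips. Hence, if $\sigma$ satisfies (3), the balls around $\pm\sigma$ meet every central class.

By Lemma 3.2, $\mathcal L(A)$ therefore contains an $\varepsilon_1$-optimal member of each central class with probability at least
$$
e^{-\varepsilon N}-e^{-2\varepsilon N}-e^{-N}\ge e^{-\varepsilon_1N}.
$$
Apply Lemma 3.1, with $\varepsilon_1$, to every central class. Except with probability $(n+1)^2e^{-\varepsilon_1N}+e^{-2\varepsilon N}$ over $A$, each $\varepsilon$-optimal partition is listed in a given round with probability at least $e^{-\delta N/4}$. The probability that one of them is missed in all $K$ rounds is at most $2^N\exp(-e^{\delta N/4})$. This proves item 1.

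For item 2, use Lemma 3.2 again with a much smaller $\alpha$. Except with exponentially small probability, a maximizer of $H_A$ is nearly balanced and can be balanced at a loss of at most $\varepsilon N$. Every minimum bisection is then $\varepsilon$-optimal.

For item 3, the log-likelihood of $\sigma$ is an increasing affine function of $\sum_{i<j}(A_{ij}-w^*)\sigma_i\sigma_j$, where
$$
w^*=\int_r^p\frac{dx}{1-x}\Big/\int_r^p\frac{dx}{x(1-x)}.
$$
This is the mean of $x\in[r,p]$ with weight $1/(x(1-x))$, and the weight varies by a factor $1+O(d^{-1/2})$. Hence $|w^*-w|\le C/N$. Replacing $w$ by $w^*$ changes $H_A$ by at most $CN/\sqrt d$, so every most likely partition is $\varepsilon$-optimal for large $d$. □

The idea behind Lemma 3.1 is as follows. Fix $\sigma\in\Omega$. We first show that making $\sigma$ nearly optimal costs at least about $\ln|\Omega|$ in relative entropy. Conditioning on the event that the algorithm finds $\sigma$ achieves this cost. We then show that any two laws achieving it are close after a little noise. So the graphs on which $\sigma$ is found resemble the other graphs on which $\sigma$ is nearly optimal.

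### 3.1 Entropy arguments

Write $D(\cdot\|\cdot)$ for relative entropy. We will use the following consequence of data processing: for any event $E$,
$$
D(P\|Q)\ge P(E)\ln\frac1{Q(E)}-\ln2. \tag{4}
$$
For an array $B$, put
$$
\|B\|=\frac1{\sqrt d}\max_\sigma\Big|\sum_{i<j}B_{ij}\sigma_i\sigma_j\Big|.
$$
As a function of a real array, $\operatorname{gap}_\sigma$ is convex, and it is 2-Lipschitz in this norm. We also write $\pi$ for the array $(\pi_{ij})$. To *resample at rate $\theta$ from $\pi'$* means to replace each entry, independently with probability $\theta$, by a fresh Bernoulli$(\pi'_{ij})$ variable.

**Lemma 3.3.** (a) *If $B$ has independent centered entries in $[-1,1]$ whose variances sum to $v$, then $\mathrm E\|B\|\le C(\sqrt{vN}+N)/\sqrt d$.*

(b) *Let $A\sim\nu$ with $D(\nu\|\pi)\le N$. Let $A'$ be $A$ resampled at rate $\theta$ from $\pi'$, where $0\le\pi'_{ij}\le2w$. Then*
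$$
\mathrm E\|A'-A-\theta(\pi'-\pi)\|\le C(\sqrt\theta+d^{-1/2})N.
$$

*Proof.* For $0<s\le1$, the inequality $e^x\le1+x+x^2$ on $[-1,1]$ and a sum over $\sigma$ give
$$
\ln\mathrm E\,e^{s\sqrt d\|B\|}\le(N+1)\ln2+s^2v. \tag{5}
$$
Jensen's inequality with $s=\min(1,\sqrt{N/v})$ proves (a).

For (b), apply (5) under $\pi$, with $B=A-\pi$ and $s=d^{-1/2}$. The inequality $\mathrm E_\nu Z\le D(\nu\|\pi)+\ln\mathrm E_\pi e^Z$ then gives $\mathrm E_\nu\|A-\pi\|\le CN$. Taking $\sigma=(1,\dots,1)$ shows that the expected number of edges under $\nu$ is at most $CNd$.

Given $A$, the entries of $A'$ are independent, with mean $A+\theta(\pi'-\pi)-\theta(A-\pi)$. Their variances sum to at most $\theta(\sum A_{ij}+wN^2)$. Now use (a) and Jensen's inequality. □

**Lemma 3.4.** *Let $\varepsilon>0$, let $d$ be large, and let $\sigma\in\Omega$. Every law $\nu$ on graphs with $\mathrm E_\nu\operatorname{gap}_\sigma\le\varepsilon N$ satisfies*
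$$
D(\nu\|\pi)\ge\ln|\Omega|-C\varepsilon^{1/4}N.
$$

*Proof.* We may assume that $\varepsilon$ is small and that $D(\nu\|\pi)\le N$. We push the graph slightly towards $\sigma$, so that $\sigma$ can be read off approximately from an optimum.

Let $s=\varepsilon^{1/3}$. Obtain $A'$ by resampling $A$ at rate $\varepsilon^2$ from
$$
\pi'_{ij}=\pi_{ij}+\frac{s}{\varepsilon^2}\cdot\frac{\sqrt d}{N}\sigma_i\sigma_j .
$$
These numbers lie in $[0,2w]$ for large $d$. Let $\tau$ be a uniformly random maximizer of $H_{A'}$. Let $E$ be the event that $\tau$ is within distance $sN$ of $\sigma$ or $-\sigma$.

First let $A\sim\nu$. By Lemma 3.3(b), for all partitions $x$,
$$
H_{A'}(x)=H_A(x)+\frac{s}{2N}\big((\sigma\cdot x)^2-N\big)+\mathrm{err}(x),\qquad \mathrm E\max_x|\mathrm{err}(x)|\le C\varepsilon N.
$$
Since $H_{A'}(\tau)\ge H_{A'}(\sigma)$, we get $\mathrm E[1-(\sigma\cdot\tau/N)^2]\le C\varepsilon/s$. Outside $E$, the quantity in brackets is at least $2s$. Thus
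$$
\Pr(E)\ge1-C\varepsilon/s^2=1-Cs.
$$

Next let $A\sim\pi$. Then $A'$ has the product law $\pi''$ with $\pi''_{ij}=\pi_{ij}+s\sqrt d\,\sigma_i\sigma_j/N$.

If $A'$ had law $\pi$ instead, the probability of $E$ would be the same for all $\sigma\in\Omega$, by symmetry. Each $\tau$ is counted for at most $2e^{\operatorname{ent}(s)N}$ choices of $\sigma$. Therefore
$$
\pi(E)\le2e^{\operatorname{ent}(s)N}/|\Omega|.
$$
The likelihood ratio $d\pi''/d\pi$ is a product of independent factors $1+x_{ij}$, with $\mathrm Ex_{ij}=0$, $|x_{ij}|\le s$ and $\mathrm Ex_{ij}^2\le Cs^2/N$. Hence $\mathrm E(1+x_{ij})^{1/s}\le1+C/N$. Hölder's inequality gives $\pi''(E)\le\pi(E)^{1-s}e^{CsN}$.

The same channel $A\mapsto A'$ was used in both cases. By data processing and (4),
$$
D(\nu\|\pi)\ge(1-Cs)\ln\frac1{\pi''(E)}-\ln2\ge\ln|\Omega|-C\operatorname{ent}(s)N,
$$
where we used $\ln|\Omega|\le N$. Finally, $\operatorname{ent}(s)\le C\varepsilon^{1/4}$. □

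### 3.2 Coupling arguments

Let $T$ be the Markov operator that resamples at rate $\theta$ from $\pi$. It is reversible with respect to $\pi$. The next lemma is the main step.

**Lemma 3.5.** *Let $\varepsilon>0$ be small, let $0<\theta<1$, let $d$ be large, and let $\sigma\in\Omega$. Suppose that the laws $\nu_0$ and $\nu_1$ both satisfy*
$$
\mathrm E_{\nu_k}\operatorname{gap}_\sigma\le\varepsilon N\quad\text{and}\quad D(\nu_k\|\pi)\le\ln|\Omega|+\varepsilon N.
$$
*Then $D(T\nu_0\|T\nu_1)\le C\varepsilon^{1/4}N/\theta$.*

*Proof.* Number the pairs of vertices $t=1,2,\dots$. We generate $X^0\sim\nu_0$ and $X^1\sim\nu_1$ together, one entry at a time. Let $a_t$ be the $\nu_0$-probability that entry $t$ is 1 given $X^0_{<t}$. Define $b_t$ in the same way from $\nu_1$ and $X^1_{<t}$. With independent uniform variables $U_t\in[0,1]$, put
$$
X^0_t=\mathbf 1\{U_t\le a_t\},\qquad X^1_t=\mathbf 1\{U_t\le b_t\}.
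$$

Write $\operatorname{kl}(a\|b)$ for the relative entropy of two Bernoulli laws. Suppose that a $0/1$ process $X$ is adapted to some filtration, and that $X_t$ has conditional mean $u_t$ given the past. The chain rule and convexity give
$$
D(\operatorname{law}X\,\|\,\pi)\le\sum_t\mathrm E\operatorname{kl}(u_t\|\pi_t). \tag{6}
$$
Equality holds if $u_t$ is a function of $X_{<t}$, and in particular for $X^0$ and $X^1$. We also use the elementary bounds
$$
(\sqrt a-\sqrt b)^2\le a\ln\frac ab-a+b\le\operatorname{kl}(a\|b)\le\frac{(a-b)^2}{b(1-b)}. \tag{7}
$$

Define
$$
J_t=\tfrac12\operatorname{kl}(a_t\|\pi_t)+\tfrac12\operatorname{kl}(b_t\|\pi_t)-\operatorname{kl}\Big(\frac{a_t+b_t}2\Big\|\pi_t\Big).
$$
This is the Jensen–Shannon divergence of the two Bernoulli laws, and it does not depend on $\pi_t$. The inequality $(1+x)\ln(1+x)+(1-x)\ln(1-x)\ge x^2$ shows that, for $a_t\ne b_t$,
$$
J_t\ge\frac{(a_t-b_t)^2}{2(a_t+b_t)(2-a_t-b_t)}\ge\frac{(a_t-b_t)^2}{8\max(a_t,b_t)\,(1-\min(a_t,b_t))}. \tag{8}
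$$

**Claim 1.** $\sum_t\mathrm EJ_t\le C\varepsilon^{1/4}N$.

*Proof.* Form a graph $Z$ by taking each entry from $X^0$ or $X^1$ according to an independent fair coin. Given the joint past, $Z_t$ has mean $(a_t+b_t)/2$. By (6),
$$
D(\operatorname{law}Z\|\pi)\le\ln|\Omega|+\varepsilon N-\sum_t\mathrm EJ_t. \tag{9}
$$

We check that $\sigma$ is nearly optimal for $Z$. By (7),
$$
|a_t-\pi_t|\le\operatorname{kl}(a_t\|\pi_t)+2\sqrt{\pi_t\operatorname{kl}(a_t\|\pi_t)},
$$
and likewise for $b_t$. Both laws have relative entropy at most $N$, and $\sum_t\pi_t\le CNd$. By Cauchy–Schwarz, $X^0$ and $X^1$ differ in at most $CN\sqrt d$ entries in expectation.

Given $X^0$ and $X^1$, the array $Z-(X^0+X^1)/2$ has independent centered entries, supported where the two graphs differ. By Lemma 3.3(a), its expected norm is at most $CNd^{-1/4}$. Convexity of the gap now gives
$$
\mathrm E\operatorname{gap}_\sigma(Z)\le\varepsilon N+CNd^{-1/4}\le2\varepsilon N.
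$$
Comparing (9) with Lemma 3.4 proves the claim. □

Call step $t$ *heavy* if $a_t>2\pi_t$. At a heavy step, (7) implies
$$
a_t\big(1+\ln(a_t/\pi_t)\big)\le C\operatorname{kl}(a_t\|\pi_t). \tag{10}
$$
Let $\Lambda=\sum_t\mathrm E[\operatorname{kl}(a_t\|\pi_t)\mathbf 1\{t\text{ heavy}\}]$.

**Claim 2.** $\Lambda\le C\varepsilon^{1/4}N$.

*Proof.* Let $X'_t=\mathbf 1\{U_t\le\pi_t\}$ at heavy steps, and $X'_t=X^0_t$ otherwise. By (6),
$$
D(\operatorname{law}X'\|\pi)\le\ln|\Omega|+\varepsilon N-\Lambda.
$$
By (10), $X'$ and $X^0$ differ in at most $C\Lambda\le CN$ entries in expectation. So $\mathrm E\operatorname{gap}_\sigma(X')\le\varepsilon N+CN/\sqrt d\le2\varepsilon N$. Lemma 3.4 gives the claim. □

Now let $Y^0$ and $Y^1$ be the results of applying $T$ to $X^0$ and $X^1$. By data processing,
$$
D(T\nu_0\|T\nu_1)\le D\big(\operatorname{law}(X^1,Y^0)\,\big\|\,\operatorname{law}(X^1,Y^1)\big).
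$$
Expand the right side over $t$ by the chain rule. By convexity, each term can only increase if, in the first law, we also condition on $X^0_{<t}$. Under both laws, $X^1_t$ has conditional mean $b_t$.

The right side is therefore at most $\sum_t\mathrm E\,c_t$. Here $c_t$ is the relative entropy of $Y^0_t$ with respect to $Y^1_t$, given the past and $X^1_t$, averaged over $X^1_t$. It vanishes if $a_t=b_t$. In the remaining three cases we drop the index $t$ from $a_t,b_t,\pi_t$.

*Case $a<b$.* Only $X^1_t=1$ contributes. Given this, $Y^1_t=0$ with probability $\theta(1-\pi)\ge\theta/3$. For $Y^0_t$ this probability is larger by $(1-\theta)(b-a)/b$. By (7) and (8),
$$
c_t\le\frac{3(a-b)^2}{\theta b}\le\frac{24J_t}{\theta}.
$$

*Case $b<a\le2\pi$.* Only $X^1_t=0$ contributes. Given this, $Y^1_t=1$ with probability $\theta\pi$, and $Y^0_t=1$ with probability
$$
y=\theta\pi+(1-\theta)\frac{a-b}{1-b}.
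$$
By (7) and (8),
$$
c_t\le\frac{(a-b)^2}{\theta\pi(1-b)}\le\frac{2(a-b)^2}{\theta a(1-b)}\le\frac{16J_t}\theta.
$$

*Case $b<a$ and $a>2\pi$.* With the same $y$ we have $\theta\pi\le y\le a$. By (10),
$$
c_t\le\operatorname{kl}(y\|\theta\pi)\le a\ln\frac a{\theta\pi}\le\frac C\theta\operatorname{kl}(a\|\pi).
$$

Summing over $t$ and using Claims 1 and 2 proves the lemma. □

**Proof of Lemma 3.1.** Fix $\sigma\in\Omega$ and put
$$
f(A)=\Pr\{\sigma\in\mathcal L(A)\mid A\}\cdot\mathbf 1\{\operatorname{gap}_\sigma(A)\le\varepsilon N\}.
$$
By symmetry, $\mathrm E_\pi f$ is the same for all $\sigma\in\Omega$. The hypothesis therefore gives $\mathrm E_\pi f\ge e^{-\varepsilon N}/|\Omega|$. Since $f\le1$, the law $\nu_1=f\pi/\mathrm E_\pi f$ satisfies the conditions of Lemma 3.5.

Let $\mathcal B$ be any set of graphs for which $\sigma$ is $\varepsilon$-optimal, with $\pi(\mathcal B)\ge e^{-\varepsilon N}/|\Omega|$. Then $\nu_0=\pi(\cdot\mid\mathcal B)$ satisfies those conditions too. Hence
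$$
D(T\nu_0\|T\nu_1)\le C\varepsilon^{1/4}N/\theta=C\varepsilon^{1/36}N.
$$
By Lemma 3.3(b), the expected gap under $T\nu_0$ is at most $C\sqrt\theta N$. Since $\theta^{1/8}=\varepsilon^{1/36}$, Lemma 3.4 gives
$$
D(T\nu_0\|\pi)\ge\ln|\Omega|-C\varepsilon^{1/36}N.
$$
By reversibility, $T\nu_1$ has density $Tf/\mathrm E_\pi f$ with respect to $\pi$. Using Jensen's inequality first, we obtain
$$
\begin{aligned}
\mathrm E_{\nu_0}[-\ln T^2f]&\le\mathrm E_{T\nu_0}[-\ln Tf]\\
&=D(T\nu_0\|T\nu_1)-D(T\nu_0\|\pi)-\ln\mathrm E_\pi f\;\le\;C_1\varepsilon^{1/36}N,
\end{aligned} \tag{11}
$$
where $C_1$ depends only on $\lambda$. The terms $\ln|\Omega|$ have cancelled.

Consider the graphs for which $\sigma$ is $\varepsilon$-optimal and $T^2f<\exp(-C_1\varepsilon^{1/36}N)$. This set has probability less than $e^{-\varepsilon N}/|\Omega|$, since otherwise taking it as $\mathcal B$ would contradict (11). A union bound over $\sigma\in\Omega$ gives the conclusion of the lemma for the perturbation $T^2$.

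The operator $T^2$ resamples at rate $\rho$ from $\pi$, whereas Figure 1 resamples from the constant $w$. Given $A$, both results are product laws. In each entry, the $\chi^2$-divergence of the first from the second is at most
$$
\frac{(\rho\lambda\sqrt d/N)^2}{\rho w/2}\le\frac{2\rho\lambda^2}{N}.
$$
By Cauchy–Schwarz,
$$
\Pr\{\sigma\in\mathcal L(A')\mid A\}\ge(T^2f(A))^2e^{-\rho\lambda^2N}.
$$
This proves the lemma. □

### 3.3 Bounds on the type of a nearly optimal partition

It remains to prove Lemma 3.2. We use the following standard properties of (1) [1, 8, 15].

- The function $\Phi_\gamma(t,\cdot)$ is even, convex, 1-Lipschitz and at least $|x|$.
- Its $x$-derivatives of positive order are bounded and continuous on $[0,1/2]\times\mathbb R$.
- $\Phi_\gamma$ is a uniform limit of solutions in which $\gamma$ is a step function and the terminal value is $\beta^{-1}\ln\cosh\beta x$. These solutions have bounded $x$-derivatives up to time 1.

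The next proof is a maximum principle argument of the kind used for the GHS inequality [13].

**Lemma 3.6.** *The function $y\mapsto\mathrm{GS}(\sqrt y)$ is strictly concave on $[0,\infty)$. Hence, for $\lambda>0$, the function $F$ has a unique maximizer on $[0,1]$.*

*Proof.* Differentiating (1) three times shows that $v=\partial_x^3\Phi$ satisfies
$$
\partial_tv+\tfrac12\partial_x^2v+\gamma\,\partial_x\Phi\,\partial_xv+3\gamma\,\partial_x^2\Phi\,v=0,\qquad v(t,0)=0.
$$
Let $Y$ be the diffusion with drift $\gamma\,\partial_x\Phi$ and unit noise, started from $Y_s=x>0$. By the Feynman–Kac formula,
$$
v(s,x)=\mathrm E\Big[v(t,Y_t)\exp\Big(3\int_s^t\gamma(u)\,\partial_x^2\Phi(u,Y_u)\,du\Big);\ Y>0\text{ on }[s,t]\Big]. \tag{12}
$$
For the approximating solutions, take $t=1$. Since $(\ln\cosh)'''\le0$ on $[0,\infty)$, the function $\partial_x\Phi(s,\cdot)$ is concave there. This property passes to the limit.

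For $\Phi_\gamma$ itself, take $s=0$ and $t=1/2$. We know that $v(1/2,\cdot)\le0$ on $(0,\infty)$. It is not identically zero, because $\partial_x\Phi_\gamma(1/2,\cdot)$ is odd, bounded and nonzero. The drift is bounded on $[0,1/2]$, so $Y$ has positive probability of staying positive and ending in any given open subinterval of $(0,\infty)$. Thus (12) gives $v(0,x)<0$ for all $x>0$.

It follows that $\partial_x\Phi_\gamma(0,x)/x$ is strictly decreasing on $(0,\infty)$. That is, $\Phi_\gamma(0,\sqrt y)$ is strictly concave in $y$. By (2), $\mathrm{GS}(\sqrt y)$ is an attained minimum of strictly concave functions, so it is strictly concave. Finally, $F$ is a strictly concave function of $x^2$. □

**Proof of Lemma 3.2.** We begin with (b). The difference $H_A(\sigma)-H_A(\tau)$ involves at most $\alpha N^2$ entries, each with coefficient $\pm2/\sqrt d$. Its mean is at most $C\alpha N$ in absolute value, and its variance is at most $C\alpha N$. Bernstein's inequality and a union bound over $4^N$ pairs give (b).

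For (a), let $X=(A-\pi)/\sqrt d$. Then
$$
H_A(\sigma)=\sum_{i<j}X_{ij}\sigma_i\sigma_j+\frac\lambda2\big(NR(\sigma)^2-1\big). \tag{13}
$$
As in [7], we compare the quadratic term with an external field. Define
$$
Z(h,\kappa)=\max_\sigma\Big[\frac1N\sum_{i<j}X_{ij}\sigma_i\sigma_j+hR(\sigma)+\kappa S(\sigma)\Big].
$$

**Claim 3.** *Fix $h,\kappa$ and $\eta>0$. For large $d$, with probability at least $1-2e^{-c\eta^2N}$, the value $Z(h,\kappa)$ is within $\eta$ of $\mathrm{GS}(h+\kappa\xi)$, where $\xi$ is a uniform sign. Here $\eta\le 1$, and $c>0$ is absolute.*

*Proof.* We use the Lindeberg replacement, as in [22]. Replace the maximum in $NZ$ by a log-sum-exp at inverse temperature $\beta\ge1$, at a cost of at most $N/\beta$. The second and third derivatives in one entry are $O(\beta)$ and $O(\beta^2)$. Also
$$
|\mathrm EX_{ij}^2-1/N|+\mathrm E|X_{ij}|^3\le C/(N\sqrt d).
$$
Replacing the entries one at a time by $g_{ij}/\sqrt N$ therefore changes $\mathrm EZ$ by at most $C(1/\beta+\beta^2/\sqrt d)$.

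In the Gaussian model, substitute $e_i\sigma_i$ for $\sigma_i$. Half of the fields become $h+\kappa$ and half become $h-\kappa$. Up to a permutation, this differs from independent fields at $O(\sqrt N)$ vertices in expectation. So (2) applies.

Finally, the edge exposure martingale of $NZ$ has increments at most $d^{-1/2}$ and total conditional variance at most $CN$. Bernstein's inequality for martingales gives the concentration. □

Suppose first that $\lambda>0$. Both $Z(h,0)$ and $\mathrm{GS}(h)$ are 1-Lipschitz in $h$. By Claim 3 on a finite grid, we may assume that they differ by at most $\eta$ on all of $[-\lambda,\lambda]$. From (13) and $R^2\ge2\mu R-\mu^2$ we get
$$
\frac{H_A(\sigma)}N\le F(|R(\sigma)|)+\eta\quad\text{for all }\sigma,\qquad \max_\sigma\frac{H_A(\sigma)}N\ge F(\mu)-2\eta. \tag{14}
$$
Thus an $\varepsilon$-optimal $\sigma$ has $F(|R|)\ge F(\mu)-\varepsilon-3\eta$. By Lemma 3.6, $\big||R|-\mu\big|$ is as small as we wish once $\varepsilon$ and $\eta$ are small.

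To bound $S$, assume $R\ge0$ by symmetry, and put $h=\lambda\mu$. Insert the minimizer for the constant field $h$ into (2). This gives $\mathrm{GS}(h+\kappa\xi)\le\mathrm{GS}(h)+C\kappa^2$. Apply Claim 3 with $\pm\kappa$, where $\kappa>0$. By (13),
$$
\frac{H_A(\sigma)}N\le F(\mu)+\frac\lambda2(R-\mu)^2+C\kappa^2-\kappa|S|+\eta.
$$
For an $\varepsilon$-optimal $\sigma$, it follows that
$$
|S|\le C\kappa+\frac{\varepsilon+3\eta+\lambda(R-\mu)^2/2}{\kappa}.
$$
Choosing first $\kappa$, and then $\varepsilon$ and $\eta$, gives (3).

If $\lambda=0$, the same argument with $h=0$ bounds $|S|$. It also bounds $|R|$, because $\mathrm{GS}(\pm\kappa)\le\mathrm{GS}(0)+C\kappa^2$.

In both cases the failure probability is at most $e^{-c'N}$ for some $c'=c'(\lambda,\alpha)>0$. Taking $\varepsilon\le c'/2$ completes the proof. □

## 4 Concluding Remarks

We have shown that, at large degree and fixed signal-to-noise ratio, exact and approximate bisection have the same average-case complexity up to arbitrarily small exponential factors. The passage from one to the other uses only restarts and a small exhaustive search.

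Unlike the algorithms of [5, 9], ours gives no proof that its answer is optimal. This may be unavoidable: for the SK model there is evidence that certifying even a nearly tight bound takes nearly exponential time [2].

Two questions remain. The first is to find an explicit rate, such as $\exp(N^a)$ with $a<1$. The second is whether $\delta$ can tend to zero with $d$ fixed. Our proof needs $d\ge d_0(\lambda,\delta)$, most essentially in Claim 1, where a random mixture of two graphs must behave like their average.

## Appendix: Derivation of the Message Passing Subroutine

Here we prove Theorem 2.2. Throughout, $d\ge\ln^2N$ and $N\to\infty$, and **whp** means with probability tending to one. Arrays are now regarded as symmetric matrices with zero diagonal.

The subroutine guesses the planted solution and then optimizes as if the guess were correct. The guess may be quite poor, because Theorem 2.1 tolerates an exponentially small success probability.

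A *message passing iteration* on a matrix $X$ consists of a fixed number of steps
$$
z^{k+1}=X\,f_k(z^1,\dots,z^k;u).
$$
The $f_k$ are fixed Lipschitz functions applied coordinatewise. The side vectors $u$ are independent of $X$. They are standard Gaussian or take values in $\{0,\pm1\}$, and their joint empirical law converges. We use three known results.

**Fact A** ([12, 21]; see also [18]). *Assume $\mathrm{NOG}(h)$ and let $\eta>0$. There is a message passing iteration, with a coordinatewise Lipschitz output $m\in[-1,1]^N$, such that for $X_{ij}=g_{ij}/\sqrt N$,* **whp**
$$
\sum_{i<j}X_{ij}m_im_j+h\sum_im_i\ge(\mathrm{GS}(h)-\eta)N. \tag{15}
$$

**Fact B** ([23]). *Let $X$ have independent centered entries above the diagonal, uniformly bounded by $o(1)$ and with variances uniformly $(1+o(1))/N$. Suppose that its operator norm is bounded by a constant with probability $1-O(N^{-2})$. Then the joint empirical law of $(u,z^1,z^2,\dots)$ converges in probability, in the 2-Wasserstein distance, to the same limit as for Gaussian $X$.*

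The statement in [23] is for recursions with Onsager terms and nondegenerate covariances. The form above follows by a Lipschitz change of variables, after adding an arbitrarily small independent Gaussian vector to each $f_k$. The norm bound holds for $(A-\pi)/\sqrt d$ by [16].

For a uniform sign $\xi$ and an independent standard Gaussian $g$, let $I(s)$ be the mutual information between $\xi$ and $s\xi+\sqrt s\,g$. Let $\operatorname{mmse}(s)$ be the minimum mean square error of estimating $\xi$ from that observation. For $\lambda>0$, put
$$
\Psi(s,t)=\frac{\lambda^2}4+\frac{s^2}{4\lambda^2}-\frac s2+t\ln2+(1-t)I(s),\qquad\psi(t)=\min_{s\ge0}\Psi(s,t).
$$

**Fact C** ([11]). *The function $1-\operatorname{mmse}$ is increasing and concave, and $I'=\operatorname{mmse}/2$. In the block model with independent uniform labels, diverging degree, and signal-to-noise ratio tending to $\lambda$, the mutual information between labels and graph is $(\psi(0)+o(1))N$. Moreover, $\psi(0)=\lambda^2/4$ for $\lambda\le1$, and in that range no estimator has overlap with the labels bounded away from zero.*

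The upper bound on the information carries over to our balanced model:
$$
I(e;A)\le(\psi(0)+o(1))N. \tag{16}
$$
To see this, take $N+\lceil N^{2/3}\rceil$ vertices with independent labels. **Whp** we can choose a random set $U$ containing $n$ vertices of each label, and the graph on $U$ follows our model. Given the labels, $U$ is independent of the graph. Hence conditioning on $U$, and then restricting to it, cannot increase the mutual information.

We next check that $\mu=0$ for $0<\lambda\le1$. The bounds (14) also hold with independent labels, since the proof of Claim 3 for $\kappa=0$ does not use the balance of $e$. A maximizer of $H_A$ is then an estimator whose absolute overlap tends to $\mu$. Fact C forces $\mu=0$.

**Lemma A.1.** *Assume $\mathrm{NOG}(\lambda\mu)$. For every $\varepsilon>0$ there is a polynomial time procedure $\mathcal S$ such that $\mathcal S(A,e)$ is $\varepsilon$-optimal* **whp**.

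*Proof.* Run the iteration of Fact A with $h=\lambda\mu$ on
$$
X_{ij}=e_ie_j(A_{ij}-\pi_{ij})/\sqrt d.
$$
By Fact B, applied with one more step that computes $Xm$, inequality (15) holds **whp** with $2\eta$ in place of $\eta$. Its left side is affine in each $m_i$. We can therefore round the coordinates to $\pm1$ one at a time without decreasing it.

Output $\sigma_i=e_im_i$. By (13) and $R^2\ge2\mu R-\mu^2$, we have $H_A(\sigma)\ge(F(\mu)-3\eta)N$. By (14), the maximum of $H_A$ is **whp** at most $(F(\mu)+\eta)N$. Take $\eta=\varepsilon/4$. □

The guess is produced by belief propagation guided decimation, in the spirit of [19].

**Lemma A.2.** *For every $\eta>0$, a partition $e'$ can be sampled from $A$ in polynomial time so that, for large $N$,*
$$
D\big(\operatorname{law}(A,e)\,\|\,\operatorname{law}(A,e')\big)\le\eta N.
$$

*Proof.* For $\lambda=0$, a uniformly random partition works. Let $\lambda>0$.

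Split the vertices into $k$ nearly equal blocks, and sample the labels one block at a time. Use fair coins in the first block. Suppose that the first $j\ge1$ blocks have been labeled, and put $t=j/k$.

Let $M_{ij}=(A_{ij}-w)/\sqrt d$ for $i\ne j$. Starting from $x^0=m^{-1}=0$ and $s_0=0$, iterate
$$
\begin{aligned}
x^{\ell+1}&=\lambda Mm^\ell-\lambda^2(1-t)\operatorname{mmse}(s_\ell)\,m^{\ell-1},\\
s_{\ell+1}&=\lambda^2\big(1-(1-t)\operatorname{mmse}(s_\ell)\big).
\end{aligned}
$$
Here $m^\ell_i$ is the assigned label if $i$ has one, and $\tanh x^\ell_i$ otherwise. After a large fixed number of rounds, clip $x$ to a large fixed interval. Label each vertex $i$ of the next block independently, with mean $\tanh x_i$. Let $Q(\cdot\mid A)$ be the law of the resulting partition.

To evaluate $-\ln Q(e\mid A)$, we run these iterations with the true labels on the earlier blocks. Up to a negligible diagonal,
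$$
M=(A-\pi)/\sqrt d+\lambda ee^{\mathsf T}/N.
$$
With Gaussian noise this is the iteration of [11], whose state evolution says that $(e_i,x^\ell_i)$ has limiting empirical law $(\xi,s_\ell\xi+\sqrt{s_\ell}\,g)$. By induction on $\ell$, each overlap $e\cdot m^\ell/N$ may be replaced by its deterministic limit. Fact B, with $e$ and the block indicators as side vectors, then gives the same limit for our graph in every block.

By Fact C, for $t>0$ the recursion for $s_\ell$ converges to its unique fixed point $s(t)$, which minimizes $\Psi(\cdot,t)$. The expected log loss per vertex in the next block can therefore be made arbitrarily close to
$$
\ln2-I(s(t))=\psi'(t).
$$
The clipping makes the loss bounded, so convergence in probability suffices here.

The function $\psi$ is concave and nondecreasing, and $\psi(1)=\ln2$. Hence
$$
\frac1k\sum_{j=1}^{k-1}\psi'(j/k)\le\ln2-\psi(0).
$$
For large $k$, and for large enough numbers of rounds and clipping levels, we obtain
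$$
\mathrm E[-\ln Q(e\mid A)]\le(\ln2-\psi(0)+\eta/2)N.
$$
By (16), the conditional entropy of $e$ given $A$ is at least $(\ln2-\psi(0)-o(1))N$. The relative entropy in the lemma is the difference of these two quantities. □

**Proof of Theorem 2.2.** Take $\varepsilon$ from Theorem 2.1, applied with $\delta/2$. Let $\mathcal A(A)=\mathcal S(A,e')$, where $e'$ comes from Lemma A.2 with $\eta=\varepsilon/4$. The procedure $\mathcal S$ uses $e'$ in place of $e$ throughout, including in the formula for $\pi_{ij}$.

With $e$ in place of $e'$, the output is $\varepsilon$-optimal with probability at least $1/2$, by Lemma A.1. By (4), $\mathcal A$ therefore succeeds with probability at least
$$
\tfrac14e^{-\varepsilon N/2}\ge e^{-\varepsilon N}.
$$
Theorem 2.1 now applies. Producing and scanning the list takes $e^{\delta N/2}N^{O(1)}\le e^{\delta N}$ operations. □
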